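\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\DeclareMathOperator{\size}{size}

\title{The price of conformal prediction\\ under the assumption of randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Conformal predictors use only the exchangeability of the data,
  even when the data are assumed to be IID.
  This paper finds how much efficiency this can cost.
  The cost persists at conventional significance levels and for arbitrarily long training sequences.
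  For every large $n$ there is a binary classification problem with $n$ training examples
  in which a predictor valid at level $5\%$ under all IID distributions
  outputs the true label alone with probability $1-O(1/n)$,
  while every conformal predictor at that level
  keeps the false label with worst-case probability above $60\%$.
  In general, measure prediction sets as fractions of the label space.
  At the significance level $m^m/(m+1)^{m+1}$, $m=1,2,\dots$,
  the largest possible loss in expected size converges to exactly $1-(m/(m+1))^m$,
  and at the levels in between we give close upper and lower bounds.
  If the conformal predictor receives $k$ extra examples, $1\ll k\ll n$,
  the limit becomes $1/4$.
  The problems attaining these bounds are artificial.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Prediction sets are usually required to be valid under the assumption of randomness,
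which says that the examples are IID.
Conformal predictors \citep{book} satisfy the stronger requirement of validity under exchangeability,
and they are essentially the only predictors that do.
A user who believes in randomness may therefore ask
how much smaller the prediction sets could be if only the weaker requirement were imposed.
The predictors satisfying the weaker requirement are called randomness predictors.

The question goes back to \citet{NVG},
who showed that conformal prediction is universal
to within the unspecified constants of the algorithmic theory of randomness.
\citet{universality} made the constants explicit.
In particular, a train-invariant randomness e-predictor
can be turned into a conformal one
whose e-values at false labels are, on average, smaller by a factor of at most $\e\approx2.72$.
He also showed that $\e$ is the best constant for his conversion.
That result concerns one particular conversion and e-values of unrestricted size,
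and so it does not tell us whether anything is lost at a significance level such as $5\%$.

\citet{IRP} looked for actual gains and introduced inductive randomness predictors (IRPs).
The simplest of them, the binary IRP with $m$ calibration examples,
lowers the smallest conformal p-value $1/(m+1)$ to
\begin{equation}\label{eq:eps}
  \epsilon_m:=\max_{p\in[0,1]}p(1-p)^m=\frac{m^m}{(m+1)^{m+1}}.
\end{equation}
However, the gains of his IRPs fade as the conformal p-value moves away from its smallest possible value.
He observed that the known negative results do not account for this,
and asked whether those results can be strengthened or better IRPs can be found.
Among more recent work, \citet{KM} and \citet{TBR} treat the expected size of a prediction set
as the probability of a type~II error
and find the optimal predictors, for a known distribution, among those valid under exchangeability.
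\citet{Li} gives a small-sample example in which validity under IID alone permits a smaller expected size.

These results are compatible with the natural guess that the difference
between randomness and exchangeability is a small-sample effect,
negligible at a fixed significance level $\epsilon$
once the length $n$ of the training sequence is much larger than $1/\epsilon$.
We will see that the guess is wrong.
The gain from $1/(m+1)$ to $\epsilon_m$ is available for every fixed $m$
and all sufficiently large $n$, against all conformal predictors at once.
We will also see that no larger gain in expected size is possible.
Thus the number \eqref{eq:eps} governs the general problem,
with $m$ determined by the significance level rather than by the amount of data.

The definitions are collected in Sect.~\ref{sec:definitions},
and the main result is stated in Sect.~\ref{sec:main}.
Its lower bound comes from the block randomness predictors of Sect.~\ref{sec:block},
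and its upper bound from a new conversion of randomness predictors to conformal ones,
described in Sect.~\ref{sec:conversion}.
In Sect.~\ref{sec:extra} we give the conformal predictor extra data;
this reduces the loss, but no constant multiple of $n$ examples removes it.
Section~\ref{sec:monotone} explains why the IRPs of \citet{IRP} do not exhibit these effects,
and Sect.~\ref{sec:conclusion} lists open problems.
All proofs are in Appendix~\ref{app:proofs}.

\section{Randomness and conformal set predictors}
\label{sec:definitions}

An example $z=(x,y)$ is an element of $\Z:=\X\times\Y$,
where the object space $\X$ and the label space $\Y$ are measurable spaces.
We see training examples $z_1,\dots,z_n$ and a test object $x_N$,
where $N:=n+1$ throughout, and we would like to predict the label $y_N$.

A \emph{predictor} is a measurable function $\phi:\Z^N\to[0,1]$.
Its prediction set is
\[
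  \Gamma:=\{y\in\Y\mid\phi(z_1,\dots,z_n,(x_N,y))<\tau\},
\]
where $\tau$ is uniformly distributed on $(0,1]$ and independent of the data.
In other words, $\phi$ is the probability of excluding the postulated label.
The predictor is \emph{deterministic} if $\phi$ takes only the values $0$ and $1$,
and it is \emph{train-invariant} if $\phi$ is symmetric in its first $n$ arguments.
For a significance level $\epsilon\in(0,1)$, we say that $\phi$ is
\begin{itemize}
\item
  a \emph{randomness predictor} at level $\epsilon$
  if $\int\phi\dd Q^N\le\epsilon$ for all probability measures $Q$ on $\Z$;
\item
  an \emph{exchangeability predictor} at level $\epsilon$
  if $\int\phi\dd R\le\epsilon$ for all exchangeable probability measures $R$ on $\Z^N$;
\item
  a (randomized) \emph{conformal predictor} at level $\epsilon$
  if it is a train-invariant exchangeability predictor at level $\epsilon$.
\end{itemize}
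For deterministic predictors the last definition is equivalent
to the usual one in terms of nonconformity measures \citep[Proposition~1]{NVG}.
Our lower bounds hold for all exchangeability predictors,
and so they cover full, smoothed, and inductive conformal predictors
with arbitrary nonconformity measures.

We also need \emph{conformal e-predictors},
which are the train-invariant measurable functions $E:\Z^N\to[0,\infty)$
satisfying $\int E\dd R\le1$ for all exchangeable $R$.
If $\alpha_i\ge0$ is computed by a fixed measurable rule from $z_i$ and the bag of all $N$ examples,
then
\begin{equation}\label{eq:E}
  E:=\alpha_N/\bar\alpha,
  \qquad
  \bar\alpha:=\frac1N\sum_{i=1}^N\alpha_i,
\end{equation}
is a conformal e-predictor.
Here and below, $0/0:=0$.
For any conformal e-predictor $E$,
the function $\min(1,\epsilon E)$ is a conformal predictor at level $\epsilon$
(cf.\ \citealt[Remark~3]{KM}).

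Our criterion of efficiency is the expected size of the prediction set.
Fix a probability measure $\mu$ on $\Y$,
such as the uniform measure on a finite set or on an interval.
For a probability measure $Q$ on $\Z$ with marginal $Q_{\X}$ on $\X$, set
\[
  Q^*:=Q^n\times(Q_{\X}\times\mu),
  \qquad
  \beta(\phi,Q):=\int\phi\dd Q^*,
  \qquad
  \size(\phi,Q):=1-\beta(\phi,Q).
\]
Then $\size(\phi,Q)$ is the expectation of $\mu(\Gamma)$ when the data come from $Q$,
and $\beta(\phi,Q)$ is the expected fraction of the labels that are excluded.
The \emph{price of conformal prediction} is
\begin{equation}\label{eq:Delta}
  \Delta(\epsilon,n)
  :=
  \sup_{\X,\Y,\mu}\;\sup_{\phi}\;\inf_{\psi}\;\sup_Q\;
  \bigl(\size(\psi,Q)-\size(\phi,Q)\bigr),
\end{equation}
where $\phi$ ranges over the randomness predictors
and $\psi$ over the conformal predictors, both at level $\epsilon$.
The conformal predictor may be tailored to $\phi$,
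but it must work without knowing $Q$.

\section{The price of conformal prediction}
\label{sec:main}

Formula \eqref{eq:eps} makes sense for all real $m>0$,
and $\epsilon_m$ strictly decreases in $m$, with $\epsilon_1=1/4$ and limit $0$.
For $\epsilon\in(0,1/4]$, let $m(\epsilon)\ge1$ be the solution to $\epsilon_m=\epsilon$.
Let $\bar m(\epsilon)$ be the function that agrees with $m(\epsilon)$
at the points $\epsilon_1,\epsilon_2,\dots$ and is linear between adjacent points.

\begin{theorem}\label{thm:main}
  For each $\epsilon\in(0,1/4]$,
  \begin{equation}\label{eq:main}
    1-(\bar m(\epsilon)+1)\epsilon
    \le
    \liminf_{n\to\infty}\Delta(\epsilon,n)
    \le
    \sup_n\Delta(\epsilon,n)
    \le
    1-(m(\epsilon)+1)\epsilon.
  \end{equation}
  In particular, for $m=1,2,\dots$,
  \[
    \lim_{n\to\infty}\Delta(\epsilon_m,n)=1-\left(\frac{m}{m+1}\right)^m.
  \]
\end{theorem}

\begin{table}[t]
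  \caption{The two bounds in \eqref{eq:main}, rounded outwards.}
  \label{tab:main}
  \begin{center}
  \begin{tabular}{lccccc}
    $\epsilon$  & 25\%  & 20\%  & 10\%  & 5\%   & 1\% \\
    \midrule
    lower bound & 0.500 & 0.501 & 0.576 & 0.606 & 0.627 \\
    upper bound & 0.500 & 0.528 & 0.581 & 0.607 & 0.628
  \end{tabular}
  \end{center}
\end{table}

Table~\ref{tab:main} gives some numerical values.
At level $5\%$, insisting on conformal prediction can add
about $61\%$ of the label space to the prediction set, however large $n$ is,
and it never has to add more.
Both bounds tend to $1-1/\e\approx0.632$ as $\epsilon\to0$.
Theorem~\ref{thm:main} is deduced in Sect.~\ref{app:main}
from the results of the next two sections.

\section{Block randomness predictors}
\label{sec:block}

The following theorem is the main step towards Theorem~\ref{thm:main}.
It applies to any finite label space, including a binary one.

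\begin{theorem}\label{thm:separation}
  Let $\epsilon\in(0,1/4]$, $\bar m:=\bar m(\epsilon)$, and $2\le M:=|\Y|<\infty$.
  For every sufficiently large $n$ there exist a finite object space $\X$,
  a finite family $\mathcal{Q}$ of probability measures on $\Z$,
  and a deterministic train-invariant randomness predictor $\phi$ at level $\epsilon$
  with the following properties.
  \begin{enumerate}
  \item[(i)]
    Under every $Q\in\mathcal{Q}$, the prediction set of $\phi$ is $\{y_N\}$
    with probability at least $1-(\bar m+4)/N$.
  \item[(ii)]
    For every $\delta\in(0,1)$ and every exchangeability predictor at level $\delta$,
    there is $Q\in\mathcal{Q}$ under which
    the expected number of false labels in its prediction set is at least
    \[
      (M-1)\left(1-(\bar m+1)\delta-\frac{\bar m+4}{N}\right).
    \]
  \end{enumerate}
\end{theorem}

The predictor $\phi$ is valid under all IID distributions on $\Z$;
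the family $\mathcal{Q}$ is used only for evaluating efficiency.
For $\epsilon=\delta=5\%$, $M=2$, and large $n$,
the randomness predictor is almost always both certain and right,
whereas the conformal predictor keeps the false label with probability above $60\%$.
To match $\phi$, it would need a significance level of at least $12.6\%$.
With $M=1000$ labels, the expected numbers of labels in the two prediction sets
are about $1$ and more than $600$.

The proof is given in Sect.~\ref{app:separation}; here is its idea for $\epsilon=\epsilon_m$.
Identify the labels with the integers modulo $M$.
Imagine an oracle that splits the $N$ examples at random into $m+1$ blocks of equal size
and announces, for each block, the sum of $f(x_i)$ over that block.
Here $f$ is a hidden labelling function, about which we know nothing else.
Say that a block is \emph{violated} if the sum of its labels differs from the announced one.
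The \emph{block randomness predictor} excludes a postulated label
when the block containing the test example is the only violated block.

This is Vovk's binary IRP with blocks in place of examples.
For IID data, however noisy the labels,
the blocks are violated independently and with a common probability $p$,
so the probability of error is $p(1-p)^m\le\epsilon_m$.
If the labels do follow $f$, all false labels are excluded.
A conformal predictor also sees that one block is violated,
but it cannot tell which member of the block is responsible.
The suspects form a fraction $1/(m+1)$ of the bag,
and at level $\delta$ it may reject only a fraction $(m+1)\delta$ of them.

The difficulty is to remove the oracle.
Its message has to be carried by IID objects,
and the predictor has to remain valid when the distribution of the objects is hostile.
We proceed in three steps.
\begin{enumerate}
\item
  Each object has a name, and the blocks are a fixed pseudorandom function of the set of names.
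  No distribution can then concentrate its label noise in one block.
\item
  Each object carries additive secret shares of the block sums
  for every set of $N$ names containing its own
  (sharing a secret for a general family of sets goes back to \citealt{ISN}).
  Any $N$ objects reveal their own block sums and nothing more.
\item
  A hostile distribution could forge the shares, making exactly one block violated every time.
  To prevent this, we attach tags to the objects
  in such a way that any set of objects passing a pairwise check
  is consistent with a single function $f$.
  A variational argument shows that the worst distribution is supported on such a set.
\end{enumerate}
The tags are adapted from the hypergraph covers that \citet{HO} constructed in finite model theory
(they call their covers conformal, in an unrelated sense).
The variational argument is that of \citet{MS}, in the hypergraph form used by \citet{FR}.
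It is this argument that lets a predictor rely, under randomness,
on a global property of the distribution that cannot be checked from $N$ examples.

\section{From randomness to conformal predictors}
\label{sec:conversion}

The next theorem shows that block randomness predictors are extremal.
It holds for all $n$, $\X$, $\Y$, and $\mu$.

\begin{theorem}\label{thm:conversion}
  Let $m>0$ be real, and let $\phi$ be a train-invariant randomness predictor at level $\epsilon_m$.
  There is a conformal e-predictor $E$ such that, for all $Q$,
  \begin{equation}\label{eq:conversion}
    \int\frac{\phi}{E}\dd Q^*\le\frac{1}{m+1}.
  \end{equation}
\end{theorem}

The e-predictor has the form \eqref{eq:E},
and the ordinary conformal p-value computed from the same scores $\alpha_i$ is at most $1/E$.
So for a deterministic $\phi$, the integral of this p-value with respect to $\mu$
over the labels excluded by $\phi$ has expectation at most $1/(m+1)$.

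Let $\phi_i$ be the value of $\phi$ when $z_i$ plays the role of the test example.
The conversion of \citet{universality} uses the scores $\alpha_i:=\phi_i$.
It gives \eqref{eq:conversion} with $\e\,\epsilon_m$ in place of $1/(m+1)=(1+1/m)^m\epsilon_m$.
His proof applies the validity of $\phi$ to data with label noise of rate about $1/N$
and keeps the event that exactly one label is affected.
We use the same kind of noise but keep the contributions of all numbers of affected labels.
To exploit them, we multiply $\phi_i$ by a weight
that measures how much $\phi$ continues to reject
after $y_i$ and several other labels are redrawn from $\mu$.
The explicit formula is \eqref{eq:scores} in Sect.~\ref{app:conversion}.

\begin{corollary}\label{cor:quadratic}
  Let $m\ge1$ be real.
  For every randomness predictor $\phi$ at level $\epsilon_m$
  there is a conformal predictor $\psi$ at the same level such that, for all $Q$,
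  \[
    \beta(\psi,Q)\ge\left(\frac{m}{m+1}\right)^m\beta(\phi,Q)^2.
  \]
\end{corollary}

\begin{remark}
  The predictor in Corollary~\ref{cor:quadratic} is $\psi=\min(1,\epsilon_mE)$,
  and it uses randomization for more than breaking ties.
  For a deterministic train-invariant $\phi$,
  one can instead use the usual smoothed conformal predictor with the scores $\phi_i$.
  The proof of the corollary, combined with Vovk's bound,
  then gives the constant $1/\e$ and a loss of at most $1-1/\e$.
  Theorem~\ref{thm:conversion} is what makes the upper bound match Theorem~\ref{thm:separation}.
\end{remark}

\section{Conformal predictors with extra data}
\label{sec:extra}

The construction of Sect.~\ref{sec:block} is tuned to one value of $n$,
and we may wonder whether some extra data would close the gap.
For $n'\ge n$, define $\Delta(\epsilon,n,n')$ by \eqref{eq:Delta}
with $\phi$ using $n$ training examples and $\psi$ using $n'$.

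\begin{theorem}\label{thm:extra}
  Let $\epsilon\in(0,1/2]$.
  For all $n$ and $k\ge1$,
  \begin{equation}\label{eq:extra-upper}
    \Delta(\epsilon,n,n+k)\le\frac14+\frac{1}{4\epsilon(k+1)}.
  \end{equation}
  If $n\to\infty$ and $n'/n\to r\in[1,\infty)$, then
  \begin{equation}\label{eq:extra-lower}
    \liminf\Delta(\epsilon,n,n')
    \ge
    \max_{h\in[0,1]}h^{r^2}(1-h)
    >
    \frac{1}{\e(r^2+1)}.
  \end{equation}
  In particular, $\Delta(\epsilon,n,n+k)\to1/4$ when $k\to\infty$ and $k/n\to0$.
\end{theorem}

The upper bound is obtained simply by using the extra examples for calibration.
The lower bound uses a second advantage of randomness predictors.
A conformal predictor has the same allowance $\epsilon$ for errors on every bag,
while a randomness predictor can move its allowance from easy bags to hard ones,
provided no IID distribution makes the hard bags too likely.
In our construction a bag is easy when two of its objects have the same colour,
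and the birthday inequality limits the probability of avoiding this.
See Sect.~\ref{app:extra} for the proof.

\section{Monotone inductive randomness predictors}
\label{sec:monotone}

An IRP, as defined by \citet{IRP}, uses a proper training sequence
to map each calibration or test example to a score in a summary space $\mathbf{S}\subseteq\mathbb{R}$.
It then outputs $P(\alpha_1,\dots,\alpha_N)$,
where in this section $n$ is the number of calibration examples.
The \emph{aggregating p-variable} $P:\mathbf{S}^N\to[0,1]$
is symmetric in its first $n$ arguments
and satisfies $Q^N(P\le\epsilon)\le\epsilon$ for all $\epsilon\in(0,1)$
and all probability measures $Q$ on $\mathbf{S}$.

The predictors behind our lower bounds have this form.
They are deterministic and train-invariant, and their example spaces are finite.
We can therefore let the score of an example be its number in a list of $\Z$,
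and set $P:=\epsilon$ where $\phi=1$ and $P:=1$ elsewhere.
They need no proper training sequence.
If a non-empty one is required, it can consist of one ignored example,
and \eqref{eq:extra-lower} with $r=1$ still gives a gap of almost $1/4$
against all conformal predictors using the same data.

The binary and separation IRPs of \citet{IRP} have an additional property.
Their aggregating p-variables are \emph{monotone},
i.e., non-decreasing in each calibration score and non-increasing in the test score.
The following elementary proposition, proved in Sect.~\ref{app:monotone},
shows that this is why their gains fade.

\begin{proposition}\label{prop:monotone}
  Let $P$ be a monotone aggregating p-variable,
  and let exactly $K$ of the scores $\alpha_1,\dots,\alpha_n$ be at least $\alpha_N$.
  Then
  \[
    P(\alpha_1,\dots,\alpha_N)
    \ge
    \max_{p\in[0,1]}\sum_{k=0}^K\binom nk p^{k+1}(1-p)^{n-k}
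    \ge
    \left(1-(K+1)^{-1/3}\right)^2\frac{K+1}{N}.
  \]
\end{proposition}

The middle expression is the p-value of the binary IRP,
and $(K+1)/N$ is the conformal p-value.
Their ratio tends to $1$ as $K\to\infty$, uniformly in $n$.

\section{Conclusion}
\label{sec:conclusion}

Both alternatives in the question of \citet{IRP} turn out to be realized.
For monotone IRPs the negative results can be strengthened
so as to exclude substantial gains at all but the smallest p-values.
In general much better predictors exist,
and Theorem~\ref{thm:main} says how much better they can be.

Our examples do not suggest abandoning conformal prediction in practice.
They hide the labelling function by secret sharing,
and the object space in Theorem~\ref{thm:separation}, although finite, is enormous.
They do show that any theorem asserting that conformal prediction is asymptotically lossless
must restrict the prediction problem or the competing predictors.
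It would be interesting to find the weakest such restrictions,
and to know whether a constant gap occurs in a natural high-dimensional model.

Some constants also remain unknown.
The bounds in \eqref{eq:main} differ slightly between the levels $\epsilon_m$,
we have not found the exact price for a fixed number of labels,
and Theorem~\ref{thm:extra} does not determine the limit for fixed $k$ or for $r>1$.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:separation}}
\label{app:separation}

Identify $\Y$ with the group of integers modulo $M$.
Set $D:=N^3$ and call the elements of $[D]:=\{1,\dots,D\}$ \emph{names}.
The letters $S$ and $S'$ stand for sets of exactly $N$ names.

\subsubsection*{The blocks}

A \emph{block system} assigns to each $S$ a positive integer $L_S$
and a list of $L_S$ disjoint subsets of $S$ of size $\lfloor n/L_S\rfloor$,
called the blocks of $S$.
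The number of elements of $S$ outside the blocks is between $1$ and $L_S$.
Given a block system, let $F$ be the set of all sequences
$((u_1,r_1),\dots,(u_N,r_N))\in([D]\times\Y)^N$ such that
\begin{itemize}
\item
  the names $u_1,\dots,u_N$ are distinct,
\item
  exactly one block $B$ of $\{u_1,\dots,u_N\}$ has $\sum_{i:u_i\in B}r_i\ne0$, and
\item
  this block contains $u_N$.
\end{itemize}

\begin{lemma}\label{lem:blocks}
  For all sufficiently large $n$ there is a block system such that
  \begin{enumerate}
  \item[(a)]
    $\nu^N(F)\le\epsilon$ for every probability measure $\nu$ on $[D]\times\Y$;
  \item[(b)]
    $L_S\le\bar m+2$ for all $S$, and the average of $L_S$ over all $S$ is at most $\bar m+1+1/N$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  By the definition of $\bar m$, there is a random variable $J$
  with values in $\{\lfloor\bar m\rfloor,\lceil\bar m\rceil\}$
  such that $\mathbb{E}J=\bar m$ and $\mathbb{E}\epsilon_J=\epsilon$.
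  Independently for each $S$, draw $L_S$ from the distribution of $J+1$
  and then choose the list of blocks uniformly at random.
  We will use the inequality of \citet{Hoeffding}:
  if $\xi_S$ are independent and each takes values in an interval of length $1$,
  then $\sum_Sw_S\xi_S$ exceeds its mean by more than $\eta$
  with probability at most $\exp(-2\eta^2/\sum_Sw_S^2)$.
  With equal weights it shows that the probability of (b) tends to $1$.

  Fix $\nu$, and let us bound the mean of $\nu^N(F)$ over the block systems.
  For every data sequence with distinct names,
  the random blocks induce the same distribution on lists of sets of positions:
  $J+1$ uniformly chosen disjoint subsets of $\{1,\dots,N\}$ of size $\lfloor n/(J+1)\rfloor$.
  We may therefore draw these sets independently of the data,
  and dropping the requirement of distinct names can then only increase the probability.
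  Given $J=j$, position $N$ belongs to one of the sets with probability at most $1-1/N$.
  Given the sets, the $j+1$ sums of the $r_i$ are IID;
  let $p$ be the probability that such a sum is non-zero.
  A specified sum is the only non-zero one with probability $p(1-p)^j\le\epsilon_j$.
  Hence the mean of $\nu^N(F)$ is at most
  \[
    (1-1/N)\,\mathbb{E}\epsilon_J=\epsilon-2\eta,
    \qquad\text{where }\eta:=\frac{\epsilon}{2N}.
  \]

  Next, $\nu^N(F)=\sum_Sw_S\xi_S$,
  where $w_S:=N!\prod_{u\in S}\nu(\{u\}\times\Y)$ is the probability that the set of names is $S$
  and $\xi_S\in[0,1]$ is the conditional probability of $F$ (zero if $w_S=0$).
  The $\xi_S$ are independent, since $\xi_S$ depends only on the blocks of $S$.
  We have $\sum_Sw_S\le1$, and $w_S\le N!/N^N$ by the AM--GM inequality.
  Therefore $\nu^N(F)>\epsilon-\eta$ with probability at most $\exp(-2\eta^2N^N/N!)$.

  Apply this to all $\nu$ whose point masses are multiples of $1/\lceil DMN/\eta\rceil$.
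  There are $\exp(O(N^3\ln N))$ of them, whereas $\eta^2N^N/N!$ grows exponentially in $N$.
  So, with probability tending to $1$, they all satisfy $\nu^N(F)\le\epsilon-\eta$.
  An arbitrary $\nu$ is within total variation distance $\eta/N$ of one of them,
  and then the $N$th powers are within $\eta$ of each other.
  This gives (a).
\end{proof}

Fix such a block system.
For $f:[D]\to\Y$, let $V_S(f)\in\Y^{L_S}$ be the list of the sums $\sum_{u\in B}f(u)$
over the blocks $B$ of $S$.

\subsubsection*{The objects}

\begin{lemma}\label{lem:objects}
  There exist
  \begin{itemize}
  \item
    a finite set $\X$ of objects, each having a name;
  \item
    a symmetric relation of \emph{compatibility} on $\X$,
    which holds only between objects with different names;
  \item
    a \emph{message} in $\Y^{L_S}$ for every set of $N$ objects whose names form a set $S$;
  \item
    for every $f:[D]\to\Y$, a random \emph{deal} $(x^1,\dots,x^D)\in\X^D$, where $x^u$ has name $u$,
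  \end{itemize}
  such that the following statements hold.
  \begin{enumerate}
  \item[(a)]
    In every possible deal for $f$ the objects are pairwise compatible,
    and the message of $\{x^u\mid u\in S\}$ is $V_S(f)$ for all $S$.
  \item[(b)]
    For each $S$, the distribution of $(x^u)_{u\in S}$ depends on $f$ only through $V_S(f)$.
  \item[(c)]
    For every set $\X'\subseteq\X$ of pairwise compatible objects there is $f$
    such that each $N$-element subset of $\X'$ has message $V_S(f)$, where $S$ is its set of names.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Given $f$, choose independently for each $S$
  a family $(g_{S,u})_{u\in S}$ of elements of $\Y^{L_S}$,
  uniformly among the families with sum $V_S(f)$.
  The \emph{card} of the name $u$ is $c^u:=(u,(g_{S,u})_{S\ni u})$.
  Consider the finite set of all cards that can appear for some $f$.
  Call its subset $U$ \emph{consistent} if $U\subseteq\{c^1,\dots,c^D\}$
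  for some $f$ and some outcome of the random choices,
  and \emph{inconsistent} otherwise.
  An inconsistent set has at least two elements.

  An object consists of a card $c$ and, for every inconsistent $U\ni c$,
  a \emph{$U$-tag} in $\{1,\dots,|U|-1\}$.
  Its name is the name on its card.
  Two objects are compatible if their names differ
  and their $U$-tags differ for every inconsistent $U$ containing both their cards.
  The message of $N$ objects with the set of names $S$
  is the sum of the entries $g_{S,u}$ on their cards.

  To produce a deal for $f$, first generate the cards $c^1,\dots,c^D$.
  For each inconsistent $U$, the set $U\cap\{c^1,\dots,c^D\}$ is a proper subset of $U$,
  and so it can be mapped injectively into $\{1,\dots,|U|-1\}$.
  Choose such an injection uniformly at random, independently for each $U$,
  and use its values as the $U$-tags.
  Statement (a) is now clear.

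  For (b), fix $S$.
  If $S'\ne S$, then $S\cap S'$ is a proper subset of $S'$,
  and so $g_{S',u}$, $u\in S\cap S'$, are independent and uniform whatever $f$ is.
  Hence the distribution of $(c^u)_{u\in S}$ depends only on $V_S(f)$.
  The restriction of a uniformly random injection to a subset is a uniformly random injection.
  So, given all $D$ cards, the tags of $(x^u)_{u\in S}$ are given
  by independent uniformly random injections of the sets $U\cap\{c^u\mid u\in S\}$.
  This conditional distribution depends only on $(c^u)_{u\in S}$, which proves (b).

  For (c), let $U$ be the set of cards of the objects in $\X'$.
  These objects have different names, so $|U|=|\X'|$.
  If $U$ were inconsistent, they would have $|U|$ different $U$-tags in $\{1,\dots,|U|-1\}$,
  which is impossible.
  So $U$ is consistent, and any $f$ witnessing this has the required property.
\end{proof}

\subsubsection*{The predictor and its validity}

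Let the objects in $z_1,\dots,z_N$ have distinct names $u_1,\dots,u_N$ forming a set $S$.
A block $B$ of $S$ is \emph{violated} if $\sum_{i:u_i\in B}y_i$
differs from the corresponding component of the message of $\{x_1,\dots,x_N\}$.
Set $\phi(z_1,\dots,z_N):=1$ if $x_i$ and $x_j$ are compatible for all $i\ne j$,
exactly one block is violated, and this block contains $u_N$.
In all other cases set $\phi:=0$.
This predictor is deterministic and train-invariant.

Let $Q$ be any probability measure on $\Z$.
Fix its conditional distributions of the label given the object
(arbitrarily for objects of probability $0$),
and regard $\int\phi\dd Q^N$ as a function $\Phi(q)$ of the marginal distribution $q$ on $\X$.
The function $\Phi$ is a linear combination of monomials $q(x_1)\dotsm q(x_N)$
in which $x_1,\dots,x_N$ are distinct and pairwise compatible.
Among the maximizers of $\Phi$ over the simplex, choose $q$ with the smallest support $\X'$.
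Suppose two distinct $x,x'\in\X'$ are incompatible.
No monomial contains both $q(x)$ and $q(x')$, or the square of either,
so $\Phi$ is affine along the segment obtained by moving mass between $x$ and $x'$.
One end of that segment is a maximizer with a smaller support, a contradiction.

Thus the objects in $\X'$ are pairwise compatible.
Take $f$ from Lemma~\ref{lem:objects}(c).
For examples with objects in $\X'$, we have $\phi=1$
if and only if the sequence of pairs $(u_i,y_i-f(u_i))$ is in $F$.
These pairs are IID, so $\max\Phi\le\epsilon$ by Lemma~\ref{lem:blocks}(a).
Therefore $\phi$ is a randomness predictor at level $\epsilon$.

\subsubsection*{Efficiency}

For each $f$ and each possible deal for $f$,
include in $\mathcal{Q}$ the uniform probability measure on $\{(x^u,f(u))\mid u\in[D]\}$.
Under any $Q\in\mathcal{Q}$ the names $u_1,\dots,u_N$ are independent and uniform.
Let $G$ be the event that they are distinct and $u_N$ lies in a block of their set.
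The probability that $G$ fails is at most
\begin{equation}\label{eq:bad}
  \frac{N^2}{2D}+\frac{\bar m+2}{N}\le\frac{\bar m+3}{N}.
\end{equation}
On $G$, by Lemma~\ref{lem:objects}(a), the true test label violates no block,
and each false test label violates precisely the block containing $u_N$.
This proves (i).

To prove (ii), choose $f$ uniformly at random and then generate a deal for it.
This defines a random $Q\in\mathcal{Q}$;
let $R_0$ be the resulting mixture of the measures $Q^N$.
Condition on the objects $x_1,\dots,x_N$, assuming that their names form a set $S$ of size $N$.
By Lemma~\ref{lem:objects}(a,b) and the Bayes formula,
$f$ is then uniform among the functions for which $V_S(f)$ equals the message.
Hence, under $R_0$, the labels are conditionally uniform
on the set of label sequences violating no block.

Let $d$ be an independent uniformly distributed non-zero element of $\Y$.
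If $u_i$ is in a block $B$, adding $d$ to $y_i$
makes the labels uniform on the set $\mathcal{Y}_B$ of the label sequences violating $B$ and no other block.
Indeed, each element of $\mathcal{Y}_B$ arises in exactly one way.
Notice that this distribution is the same for all $i$ with $u_i\in B$.

Define two probability measures on $\Z^N$ by modifying a sequence drawn from $R_0$.
For $R_1$, add $d$ to $y_N$.
For $R_2$, if the names are distinct, add $d$ to $y_i$,
where $i$ is uniform among the positions whose names lie in blocks;
otherwise change nothing.
The objects have the same distribution under $R_0$, $R_1$, and $R_2$.
Given objects for which $G$ holds,
the labels are uniform on $\mathcal{Y}_B$ with $B\ni u_N$ under $R_1$,
and uniform on $\mathcal{Y}_B$ for a uniformly chosen block $B$ under $R_2$.
So $R_1\le L_SR_2$ on the part of $G$ where the set of names is $S$.

The measure $R_2$ is exchangeable,
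and it remains so when conditioned on the set of names being $S$.
Let $\psi$ be an exchangeability predictor at level $\delta$.
By \eqref{eq:bad} and Lemma~\ref{lem:blocks}(b),
\[
  \int\psi\dd R_1
  \le
  \sum_SR_0(\{u_1,\dots,u_N\}=S)\,L_S\,\delta+\frac{\bar m+3}{N}
  \le
  (\bar m+1)\delta+\frac{\bar m+4}{N}.
\]
The expected number of false labels in the prediction set of $\psi$,
averaged over the random $Q$, is $(M-1)(1-\int\psi\dd R_1)$.
Some $Q\in\mathcal{Q}$ attains at least this average, which proves (ii).

\subsection{Proof of Theorem~\ref{thm:conversion}}
\label{app:conversion}

Set $\rho:=1/(m+1)$ and $\lambda:=(m+1)\ln(1+1/m)$.
Then $\e^{-\lambda}(\e^{\lambda\rho}-1)=\epsilon_m$, and so the numbers
\[
  p_k:=\frac{\e^{-\lambda}(\lambda\rho)^k}{\epsilon_m\,k!},
  \qquad k\ge1,
\]
sum to $1$.
Let $a:=\sum_{k\ge1}kp_k\ge1$ and $\theta_k:=a^{-1}\sum_{j>k}p_j$ for $k\ge0$.
Then
\begin{equation}\label{eq:theta}
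  \sum_{k\ge0}\theta_k=1,
  \qquad
  \sum_{k\ge0}k\theta_k<\infty,
  \qquad
  \theta_{k-1}-\theta_k=\frac{p_k}{a}\quad(k\ge1).
\end{equation}
We will use H\"older's inequality in the following form:
if $g_k$ are $[0,1]$-valued functions on a probability space,
$s_k>0$, and $\sum_ks_k\le1$, then
\begin{equation}\label{eq:Holder}
  \int\prod_kg_k^{s_k}\le\prod_k\left(\int g_k\right)^{s_k}.
\end{equation}
For finitely many factors, add the constant function $1$ with the remaining exponent;
for countably many, pass to the limit.

\subsubsection*{The scores}

For a non-negative measurable function $g$ on $\Z^N$,
let $T_ig$ be obtained by integrating out the label $y_i$ with respect to $\mu$.
The operators $T_i$ are positive, commute, and satisfy $T_i^2=T_i$.
Recall that $\phi_i$ is the value of $\phi$ with $z_i$ moved to the last position, and set
\[
  T:=\frac1N\sum_{i=1}^NT_i,
  \qquad
  t:=\frac1N\sum_{i=1}^N\phi_i,
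  \qquad
  W_{k,i}:=T_iT^{k-1}t\in[0,1]\quad(k\ge1).
\]
The functions $T^kt$ are symmetric in $z_1,\dots,z_N$.
The function $W_{k,i}$ does not depend on $y_i$,
and the average of $W_{k,i}$ over $i$ is $T^kt$.
Define $E$ by \eqref{eq:E} with the scores
\begin{equation}\label{eq:scores}
  \alpha_i:=\phi_i\pi_i,
  \qquad
  \pi_i:=\prod_{k\ge1}W_{k,i}^{\theta_k}.
\end{equation}
Permuting the examples permutes the scores in the same way,
so $E$ is a conformal e-predictor.
It does not depend on $Q$.

\subsubsection*{A pointwise bound}

Let us check that, everywhere on $\Z^N$,
\begin{equation}\label{eq:pointwise}
  T_N(\phi/E)\le\prod_{k\ge1}W_{k,N}^{p_k/a}.
\end{equation}
If $W_{1,N}=0$, then $T_N\phi\le NT_Nt=0$, and the left-hand side is $0$.
Suppose $W_{1,N}>0$.
Since $Tg\ge T_Ng/N$ for $g\ge0$, we have $W_{k,N}\ge N^{1-k}W_{1,N}$,
and so $\pi_N>0$ by \eqref{eq:theta}.
As $\pi_N$ does not depend on $y_N$ and $\phi/E\le\bar\alpha/\pi_N$,
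\[
  T_N(\phi/E)\le\frac{T_N\bar\alpha}{\pi_N}.
\]
The numerator is the mean of $\alpha_j$
when $j$ is uniform on $\{1,\dots,N\}$ and $y_N$ is drawn from $\mu$.
Since $\alpha_j\le\phi_j^{\theta_0}\prod_{k\ge1}W_{k,j}^{\theta_k}$,
inequality \eqref{eq:Holder} gives
\[
  T_N\bar\alpha
  \le
  (T_Nt)^{\theta_0}\prod_{k\ge1}(T_NT^kt)^{\theta_k}
  =
  \prod_{k\ge1}W_{k,N}^{\theta_{k-1}}.
\]
Dividing by $\pi_N$ and using \eqref{eq:theta}, we obtain \eqref{eq:pointwise}.

\subsubsection*{Using validity}

Fix $Q$ and set $b_k:=\int T^kt\dd Q^N$.
By symmetry, $\int W_{k,N}\dd Q^N=b_k$ for $k\ge1$.
Integrating \eqref{eq:pointwise} and applying \eqref{eq:Holder} again,
\begin{equation}\label{eq:integrated}
  \int\frac{\phi}{E}\dd Q^*
  =
  \int T_N(\phi/E)\dd Q^N
  \le
  \prod_{k\ge1}b_k^{p_k/a}.
\end{equation}
Because the $T_i$ are commuting projections, on bounded measurable functions we have
\[
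  \sum_{k\ge0}\frac{\e^{-\lambda}\lambda^k}{k!}T^k
  =
  \prod_{i=1}^N\exp\left(\frac{\lambda}{N}(T_i-\mathrm{Id})\right)
  =
  \prod_{i=1}^N\left(\e^{-\lambda/N}\,\mathrm{Id}+(1-\e^{-\lambda/N})T_i\right).
\]
The last operator redraws each label independently with probability $1-\e^{-\lambda/N}$.
Setting $\tilde Q:=\e^{-\lambda/N}Q+(1-\e^{-\lambda/N})(Q_{\X}\times\mu)$, we get
\[
  \sum_{k\ge0}\frac{\e^{-\lambda}\lambda^k}{k!}b_k
  =
  \int t\dd\tilde Q^N
  =
  \int\phi\dd\tilde Q^N
  \le
  \epsilon_m.
\]
Dropping the term with $k=0$ gives $\sum_{k\ge1}p_kb_k/\rho^k\le1$.
By the weighted AM--GM inequality, $\prod_{k\ge1}(b_k/\rho^k)^{p_k}\le1$,
i.e., $\prod_{k\ge1}b_k^{p_k}\le\rho^a$.
So the right-hand side of \eqref{eq:integrated} is at most $\rho$, as required.

\subsection{Proofs of Corollary~\ref{cor:quadratic} and Theorem~\ref{thm:main}}
\label{app:main}

For $\phi\in[0,1]$, $v\ge0$, and $c\in(0,1/2]$,
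\begin{equation}\label{eq:tangent}
  \min(1,v)\ge2c\phi-c^2\phi/v.
\end{equation}
This is clear if $v=0$ or $v\ge1$.
Otherwise it follows from $v+c^2\phi/v\ge2c\sqrt\phi\ge2c\phi$.

Averaging a randomness predictor over the permutations of the training sequence
changes neither its probability of error nor $\beta(\cdot,Q)$,
so in the corollary we may assume that $\phi$ is train-invariant.
Take $E$ from Theorem~\ref{thm:conversion}, and set $\psi:=\min(1,\epsilon_mE)$ and
\[
  \kappa:=(m+1)\epsilon_m=\left(\frac{m}{m+1}\right)^m\le\frac12.
\]
Write $\beta:=\beta(\phi,Q)$; we may assume $\beta>0$.
Integrating \eqref{eq:tangent} with $v:=\epsilon_mE$ over $Q^*$
gives $\beta(\psi,Q)\ge2c\beta-c^2/\kappa$.
The choice $c:=\kappa\beta$ yields $\beta(\psi,Q)\ge\kappa\beta^2$, which is the corollary.

The function $\beta-\kappa\beta^2$ is increasing on $[0,1]$, and so
\[
  \size(\psi,Q)-\size(\phi,Q)\le\beta-\kappa\beta^2\le1-\kappa.
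\]
This is the upper bound in \eqref{eq:main}.
For the lower bound, apply Theorem~\ref{thm:separation} with $\delta:=\epsilon$ and uniform $\mu$.
For each fixed $M$ it gives
\[
  \liminf_{n\to\infty}\Delta(\epsilon,n)
  \ge
  \frac{M-1}{M}\bigl(1-(\bar m+1)\epsilon\bigr)-\frac1M,
\]
and it remains to let $M\to\infty$.

\subsection{Proof of Theorem~\ref{thm:extra}}
\label{app:extra}

\subsubsection*{The upper bound}

Given $\phi$, set $\alpha_j:=\phi(z_1,\dots,z_n,z_j)$ for $j=n+1,\dots,n+k+1$,
the last example being the test one.
Let $\bar\alpha$ be the average of these $k+1$ scores,
and set $\psi:=\min(1,\epsilon\alpha_{n+k+1}/\bar\alpha)$.
This is an exchangeability predictor at level $\epsilon$.
By \eqref{eq:tangent} with $c:=1/2$,
\[
  \psi\ge\alpha_{n+k+1}-\frac{\bar\alpha}{4\epsilon}.
\]
Under $Q^{n+k}\times(Q_{\X}\times\mu)$, the mean of $\alpha_{n+k+1}$ is $\beta(\phi,Q)$,
and the mean of $\bar\alpha$ is at most $(k\epsilon+1)/(k+1)$ by the validity of $\phi$.
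Averaging $\psi$ over the permutations of the training sequence makes it conformal
without changing its expected size.
This proves \eqref{eq:extra-upper}.

\subsubsection*{The lower bound}

The maximum in \eqref{eq:extra-lower} is attained at $h:=r^2/(r^2+1)$,
and it exceeds $1/(\e(r^2+1))$ because $(1+r^{-2})^{r^2}<\e$.
Notice that $h\ge1/2\ge\epsilon$.
Fix $M\ge2$ and $0<\gamma<\gamma'<\epsilon/h$,
and let $\mu$ be uniform on $\Y:=\{0,\dots,M-1\}$.
There are $D:=N^3$ names and $H:=\lceil N^2/(2\ln(1/h))\rceil$ \emph{colours}.
The probability that $N$ independent uniform colours are distinct is
\[
  h_n:=\prod_{i=0}^{N-1}(1-i/H)\to h,
\]
and for $N':=n'+1$ colours the corresponding probability tends to $h^{r^2}$.
By Maclaurin's inequality, $N$ IID colours with any distribution
are distinct with probability at most $h_n$.

Let $\mathbb{F}$ be a prime field with more than $M^D$ elements.
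Regard the names as distinct non-zero elements of $\mathbb{F}$,
and encode the functions $f:[D]\to\Y$ by distinct elements $\hat f\in\mathbb{F}$.
An object is a triple $(c,u,v)$ consisting of a colour, a name, and an element of $\mathbb{F}$.
Define a random $Q$ as follows.
Draw the values $f(u)$ independently from $\nu:=(1-\gamma)\delta_0+\gamma\mu$,
where $\delta_0$ is the point mass at $0$,
and draw independent uniform $g_c\in\mathbb{F}$, one for each colour.
Let $Q$ be the distribution of
\[
  \bigl((c,u,\hat f+ug_c),f(u)\bigr)
\]
for independent uniform $c$ and $u$.
This is the scheme of \citet{Shamir} with threshold $2$, repeated for each colour.

Any bag of objects determines a function $\tilde f:[D]\to\Y$ as follows.
Take the first pair in it (in a fixed ordering of all pairs of objects)
of the form $(c,u,v)$, $(c,u',v')$ with $u\ne u'$.
Let $\tilde f$ be the function encoded by the value at $0$
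of the affine map sending $u$ to $v$ and $u'$ to $v'$.
If there is no such pair or no such function, set $\tilde f:=0$.
Under our $Q$, we have $\tilde f=f$ whenever such a pair exists.
Set $\phi(z_1,\dots,z_N):=1$ in the following two cases, and $\phi:=0$ otherwise:
\begin{itemize}
\item
  the $N$ colours are distinct, $y_N\ne0$,
  and at most $\gamma'N$ of the $N$ labels are non-zero;
\item
  the $N$ colours are not distinct, and $i=N$ is the only index with $y_i\ne\tilde f(u_i)$.
\end{itemize}
In a sequence with distinct colours at most $\gamma'N$ indices have $\phi_i=1$,
and in any other sequence at most one does.
So the probability of error under any IID distribution is at most $h_n\gamma'+1/N$,
which is below $\epsilon$ for large $n$.

From now on, all probabilities include the random choice of $Q$.
With probability tending to $1$, the names are distinct and,
by the law of large numbers, at most $\gamma'N-1$ training labels are non-zero.
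The prediction set of $\phi$ is then $\{0\}$ if the colours are distinct
and $\{f(u_N)\}$ if they are not.
Hence the mean of $\size(\phi,Q)$ tends to $1/M$.

Let $\psi$ be an exchangeability predictor at level $\epsilon$ with $n'$ training examples,
and let $G$ be the event that its $N'$ objects have distinct colours and distinct names.
The probability of $G$ tends to $h^{r^2}$.
Given $G$ and the colours and names,
the third components of the objects are uniform and independent of $f$.
So, given $G$, the labels are IID with distribution $\nu$ and independent of the objects.
The conditional distribution of the data given $G$ is exchangeable,
and therefore the conditional mean of $\psi$ is at most $\epsilon$.
Since $\mu\le\nu/\gamma$, this mean is at most $\epsilon/\gamma$
when the test label is redrawn from $\mu$.
Thus the mean of $\size(\psi,Q)$ is at least the probability of $G$ times $1-\epsilon/\gamma$, and
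\[
  \liminf\Delta(\epsilon,n,n')\ge h^{r^2}\left(1-\frac{\epsilon}{\gamma}\right)-\frac1M.
\]
Letting $\gamma\uparrow\epsilon/h$ and $M\to\infty$ proves \eqref{eq:extra-lower}.

\subsection{Proof of Proposition~\ref{prop:monotone}}
\label{app:monotone}

Write $P_0:=P(\alpha_1,\dots,\alpha_N)$, $b:=\alpha_N$, and $a:=\min_{i\le N}\alpha_i$.
If $K=n$, monotonicity gives $P(b,\dots,b)\le P_0$,
and validity under the point mass at $b$ forces $P_0=1$.
Let $K<n$, so that $a<b$,
and let $Q$ assign probability $p$ to $b$ and $1-p$ to $a$.
Consider the event that the test score is $b$ and at most $K$ calibration scores are $b$.
On this event the sorted calibration scores
are coordinatewise at most the sorted $\alpha_1,\dots,\alpha_n$, and so $P\le P_0$.
By validity, $P_0$ is at least the probability of the event,
which is the sum in the statement.

For the second inequality, set $\eta:=(K+1)^{-1/3}$ and $p:=(1-\eta)(K+1)/N$.
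A binomial random variable with parameters $n$ and $p$
has mean at most $(1-\eta)(K+1)$ and variance at most $K+1$.
By Chebyshev's inequality, it exceeds $K$ with probability at most $1/(\eta^2(K+1))=\eta$.
So the sum is at least $p(1-\eta)=(1-\eta)^2(K+1)/N$.

\end{document}
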